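# Improved approximation guarantees for the minimum test set problem with small tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum test set problem asks for the fewest tests, out of a given collection of subsets of a set of items, that tell all items apart. For tests of at most two items we give, for every fixed $\epsilon>0$, a deterministic polynomial-time algorithm with performance ratio $15/14+\epsilon$. It rests on a ratio of $7/6+\epsilon$ for packing vertex-disjoint paths of length 2 in a graph. The best earlier ratios, inherited from 3-set packing, were $9/8+\epsilon$ and $4/3+\epsilon$.

We also answer a question of De Bontridder et al. The ratios of their local improvement heuristics tend to exactly $6/5$ for path packing and $13/12$ for test sets. Local optimality under improvements of sublinear size guarantees nothing better than $7/6$ and $15/14$.

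For tests of at most $k$ items we obtain the ratio $1+\ln k+\ln(1+\log_2 k)$. For large $k$ this is best possible up to an additive $O(\ln\ln k)$, unless P=NP.

## 1 Prelude

An instance of the *minimum test set problem* (MTS) has $n$ *items* and a collection of subsets of them, the *tests*. A test *differentiates* two items if it contains exactly one of them. A *test set* is a family of tests by which every two items are differentiated. We seek a test set of the least possible size $\tau^*$, and we assume throughout that a test set exists. The restriction to tests of at most $k$ items is called MTS$k$. Performance ratios are taken to be at least 1, and $\log$ has base 2.

The problem models identification by binary attributes, as in diagnosis and in the recognition of proteins; see [Moret & Shapiro 1985] and [De Bontridder et al. 2002]. The latter report, published as [De Bontridder et al. 2003], is our starting point. It shows that the general problem has no ratio $o(\log n)$ unless P=NP. The information content heuristic of [Berman et al. 2005] later attained $1+\ln n$, which is asymptotically optimal. For small tests the gaps have stayed wider.

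For MTS$k$, De Bontridder et al. obtain the ratio $O(\log k)$ with an algorithm whose two phases add up to about $3\ln k$. In Section 2 we lower this to $1+\ln k+\ln(1+\log k)$, using an entropy potential like that of Berman et al. with a fixed price for untested items. We also show that the leading term is optimal unless P=NP.

Our main results concern MTS2. De Bontridder et al. prove that it is APX-hard and relate it to *packing paths of length 2* (PP2): a ratio $\rho$ for PP2 gives the ratio $\frac32-\frac1{2\rho}$ for MTS2. We review this in Section 3. They study the heuristic $\mathrm H_r$, which exchanges at most $r$ paths for one more. Its ratios $\rho_r$ for $r=0,\dots,4$ are $3,2,\frac95,\frac{11}7,\frac32$, the last of which gives $\frac76$ for MTS2; see also [De Bontridder et al. 2021]. They leave the limit of $\rho_r$ open.

To our knowledge, the only later improvement comes from viewing PP2 as a case of 3-set packing. For that problem, improvements of bounded size give $\frac32+\epsilon$ [Hurkens & Schrijver 1989]. Improvements of logarithmic size give $\frac43+\epsilon$ in polynomial time [Cygan 2013], [Fürer & Yu 2014], and hence $\frac98+\epsilon$ for MTS2. The recent advance of [Hajiaghayi & Mittal 2026] concerns the asymptotics for large sets.

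In Section 5 we prove the following.

- The limit of $\rho_r$ is $\frac65$, and the corresponding limit for MTS2 is $\frac{13}{12}$ (Theorem 5.1).
- For every fixed $\epsilon>0$, the ratios $\frac76+\epsilon$ for PP2 and $\frac{15}{14}+\epsilon$ for MTS2 are attainable in deterministic polynomial time (Theorem 5.2).
- The constants $\frac76$ and $\frac{15}{14}$ are tight for packings that admit no improvement of sublinear size (Theorem 5.3).

Both upper bounds follow from one lemma, proved in Section 4. Before comparing a local optimum with an optimal packing, we move it towards that packing in a bounded number of rounds. Working in rounds and tracing an improvement back through them is a device used in [Cygan 2013, Lemma 3.11], and the tail changes of Fürer and Yu are related. What is new here is that the moves may create paths belonging to neither packing, and that progress is measured in shared edges.

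## 2 MTS with tests of size at most $k$

Let $k\ge2$. Call a test set *full* if every item lies in one of its tests. A test set misses at most one item. So an optimal test set is full either for the given instance or for one of the $n$ instances obtained by deleting an item and all tests containing it. A full test set of any of these instances is a test set of the original one. By trying them all, we reduce the task to approximating a smallest full test set $\mathcal T^*$. In the analysis of the algorithm we write $\tau^*=|\mathcal T^*|$.

Let $\mathcal S$ be a family of tests, and let $Z$ be the set of items in none of them. The other items fall into *classes*, two items being in the same class if $\mathcal S$ does not differentiate them. With $\lambda=2(1+\log k)$, put
$$\Phi(\mathcal S)=\lambda|Z|+\sum_{\text{classes }E}|E|\log|E|.$$
This vanishes exactly when $\mathcal S$ is a full test set.

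**Algorithm 2.1** *Start with $\mathcal S=\emptyset$. While $\Phi(\mathcal S)>0$, add a test that decreases $\Phi$ most.*

The comparisons can be made exactly in polynomial time, since $2^{\Phi}$ is an integer of polynomial length.

**Lemma 2.1** *If $\Phi(\mathcal S)>0$, then some test decreases $\Phi$ by at least $\max\{\Phi(\mathcal S)/\tau^*,\,2\}$.*

PROOF. Let $h$ be the binary entropy function. A test $T$ with $x=|T\cap Z|$ decreases $\Phi$ by
$$x(\lambda-\log x)+\sum_E|E|\,h\bigl(|E\cap T|/|E|\bigr),\tag{1}$$
where $0\log0=0$. We sum (1) over $T\in\mathcal T^*$.

A uniformly random item of a class $E$ is determined by its memberships in the tests of $\mathcal T^*$. By subadditivity of entropy, the terms for $E$ sum to at least $|E|\log|E|$.

For integers $1\le x\le k$ we have $x\log x\le(x-1)\log k+(x-1)$, and therefore
$$x(\lambda-\log x)\ge\lambda+(x-1)\lambda/2.\tag{2}$$
Let item $i$ lie in $d_i\ge1$ tests of $\mathcal T^*$. A test of $\mathcal T^*$ contains at most one item with $d_i=1$, so the right-hand side of (2) is at least $\sum_{i\in T\cap Z}\lambda/d_i$. The first terms of (1) thus sum to at least $\lambda|Z|$.

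Hence some test achieves a decrease of at least $\Phi(\mathcal S)/\tau^*$. Every nonzero term of (1) is at least 2, by (2) and by $h(p)\ge2\min\{p,1-p\}$. □

**Theorem 2.1** *For $k\ge2$, MTS$k$ has a polynomial-time algorithm with performance ratio $1+\ln k+\ln(1+\log k)$.*

PROOF. Initially $\Phi=\lambda n\le\lambda k\tau^*$. By Lemma 2.1, the number of steps of Algorithm 2.1 is at most
$$\int_0^{\lambda k\tau^*}\frac{dy}{\max\{y/\tau^*,2\}}=\tau^*\Bigl(1+\ln\frac{\lambda k}2\Bigr).\qquad\square$$

For the lower bound we use a result of [Trevisan 2001]: for some constant $c_0$ and all sufficiently large $\kappa$, set cover with sets of size at most $\kappa$ has no polynomial-time ratio $\ln\kappa-c_0\ln\ln\kappa$ unless P=NP. Our reduction doubles the elements as in [Moret & Shapiro 1985], but it keeps the auxiliary tests small.

**Theorem 2.2** *There is a constant $c$ such that, for all sufficiently large $k$, MTS$k$ has no polynomial-time algorithm with ratio $\ln k-c\ln\ln k$ unless P=NP.*

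PROOF. Put $\kappa=\lfloor k/\ln k\rfloor$ and $q=\lfloor k/2\rfloor$. Take a set cover instance with $N$ elements, sets of size at most $\kappa$, and optimum $\sigma^*\ge N/\kappa$. Passing to $q^2$ disjoint copies preserves approximation ratios, so we may arrange the elements in $q\times q$ arrays.

Create two items $j',j''$ for each element $j$. Each set $S$ gives the test $\{j':j\in S\}$. Each row or column $L$ of an array gives the test $\{j',j'':j\in L\}$. All tests have at most $k$ items. The $2N/q$ tests of the second kind differentiate all pairs except the pairs $\{j',j''\}$, and they differentiate none of those. So every test set contains a set cover, and $\tau^*\le(1+2\kappa/q)\sigma^*$.

A ratio $\rho$ for MTS$k$ therefore gives the ratio $\rho(1+O(1/\ln k))$ for set cover. Since $\ln\kappa=\ln k-O(\ln\ln k)$, the theorem follows. □

## 3 MTS2 and path packing

Given an instance of MTS2, let $G$ be the graph with the items as vertices and the tests of size two as edges. From now on a *path* of $G$ has two edges, and a *packing* is a set of vertex-disjoint paths. PP2 asks for a packing of the largest size $\pi^*$. Two paths *meet* if they have a vertex in common.

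The following relation is due to De Bontridder et al. We include a proof that also covers singleton tests and perfect packings.

**Lemma 3.1** *We have $\tau^*\ge\max\{n-1-\pi^*,2\pi^*\}$. A maximal packing of size $\pi$ can be turned in polynomial time into a test set of size $\max\{n-1-\pi,2\pi\}$. If $\pi^*\le\rho\pi$, this size is at most $(\frac32-\frac1{2\rho})\tau^*$.*

PROOF. The edges of a test set divide the items into components. A component with $s\ge3$ items contains a path and uses at least $s-1$ tests. A component with $s\le2$ items uses at least $s$ tests, with the possible exception of one untested item. Hence $\tau^*\ge n-1-\pi^*$, and also $\tau^*\ge\lceil2(n-1)/3\rceil\ge2\pi^*$.

A maximal packing has a path in each component of $G$ with at least three vertices. Grow its paths into disjoint trees that span these components, and select the tree edges. By feasibility, every other component is one of the following:

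- an edge with a singleton test at one of its ends, and we select both;
- a vertex with a singleton test, which we select;
- the unique item that lies in no test.

We obtain a test set of size $n-1-\pi$ if the last case occurs, and of size $n-\pi$ otherwise. If $3\pi=n$, the latter equals $2\pi$. If $3\pi<n$ and all items are tested, we save one test by leaving an item untested: either a leaf outside the packing or an item of a small component.

Finally, $2\pi\le\tau^*$ and $n-1-\pi\le\tau^*+(1-1/\rho)\pi^*\le(\frac32-\frac1{2\rho})\tau^*$. □

An *improving set* for a packing $\mathcal H$ is a packing $\mathcal X$ that meets fewer than $|\mathcal X|$ paths of $\mathcal H$. Inserting $\mathcal X$ and deleting the paths it meets enlarges $\mathcal H$. We call $\mathcal H$ *$r$-optimal* if it has no improving set of at most $r+1$ paths. The heuristic $\mathrm H_r$ starts from an arbitrary maximal packing and improves it until it is $r$-optimal. Thus $\rho_r$ is the supremum of $\pi^*/|\mathcal H|$ over all graphs and their nonempty $r$-optimal packings.

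De Bontridder et al. require a packing to leave one vertex uncovered. This does not affect our bounds. A local optimum of their variant either has $\lfloor(n-1)/3\rfloor$ paths, and is then optimal for that variant, or is $r$-optimal in our sense. Our worst-case instances have a vertex to spare.

## 4 Moving a packing towards the optimum

Fix a packing $\mathcal H$, a maximum packing $\mathcal O$, and an integer $t\ge1$. Let $U$ be the spanning subgraph of $G$ formed by the edges of $\mathcal H$ and $\mathcal O$. Its maximum degree is at most 4, and all distances are measured in $U$. An edge of a path of $\mathcal O$ is an *$\mathcal O$-edge*.

**Definition 4.1** Let $\mathcal A$ be a packing in $U$. A *shift* replaces a path $P\in\mathcal A$ by a path $P'$ of $U$ that meets $P$, meets no other path of $\mathcal A$, and has more $\mathcal O$-edges than $P$. Its *support* is $V(P)\cup V(P')$. A *round* performs an inclusion-wise maximal family of shifts with pairwise disjoint supports.

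A support has at most five vertices and is connected in $U$. A round produces a packing in $U$ of the same size. Put $\mathcal A_0=\mathcal H$, and let $\mathcal A_{j+1}$ result from $\mathcal A_j$ by one round. These packings occur only in the analysis.

We first show that an improvement found after a few rounds was already available at the start.

**Lemma 4.1** *If $\mathcal X$ is an improving set for $\mathcal A_j$ in $U$, then $\mathcal H$ has an improving set $\mathcal Y$ in $U$ with $|\mathcal Y|\le4^j|\mathcal X|$, all of whose vertices are within distance $4j$ of $\mathcal X$.*

PROOF. By induction it suffices to undo one round, leading from $\mathcal A$ to $\mathcal A'$, say. At most $3|\mathcal X|$ shifts of the round have a support that meets $\mathcal X$. Perform only these on $\mathcal A$, and call the result $\mathcal B$.

Every path of $\mathcal B$ that meets $\mathcal X$ belongs to $\mathcal A'$. Indeed, either one of the selected shifts created it, or it is a path of $\mathcal A$ that no shift of the round removes, since such a shift would have been selected. So $\mathcal X$ is improving for $\mathcal B$, and applying it gives a packing $\mathcal C$ with $|\mathcal C|>|\mathcal A|$.

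The set $\mathcal C\setminus\mathcal A$ meets only paths of $\mathcal A\setminus\mathcal C$, and so it is improving for $\mathcal A$. It consists of paths of $\mathcal X$ and paths created by the selected shifts. Hence it has at most $4|\mathcal X|$ paths, all within distance 4 of $\mathcal X$. □

Call a vertex *free* if $\mathcal A_j$ does not cover it. Call a path of $\mathcal O$ *light* for $\mathcal A_j$ if it has at most one free vertex and meets at most two paths of $\mathcal A_j$.

**Lemma 4.2** *For some $j<t$, either a path of $\mathcal O$ is disjoint from $\mathcal A_j$, or the number of paths of $\mathcal O$ that are light for $\mathcal A_j$ is at least*
$$6(|\mathcal O|-|\mathcal H|)-\frac{40}t|\mathcal H|.\tag{3}$$

PROOF. Each shift increases the number of $\mathcal O$-edges in the packing, and that number never exceeds $2|\mathcal H|$. So for some $j<t$, the round applied to $\mathcal A=\mathcal A_j$ has at most $2|\mathcal H|/t$ shifts. The union $W$ of their supports has at most $10|\mathcal H|/t$ vertices. Assume that every path of $\mathcal O$ meets $\mathcal A$.

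Let $\mathcal F$ consist of the paths of $\mathcal O$ that avoid $W$ and have a free vertex. The paths of $\mathcal O$ contain at least $3(|\mathcal O|-|\mathcal H|)$ free vertices. At most $|W|$ of these paths meet $W$, and each of those has at most two free vertices. We show below that a path of $\mathcal F$ has exactly one. It follows that
$$|\mathcal F|\ge3(|\mathcal O|-|\mathcal H|)-\frac{20}t|\mathcal H|.\tag{4}$$

Let $Q\in\mathcal F$. Every path of $\mathcal A$ is either contained in $W$ or disjoint from it, so the paths of $\mathcal A$ that meet $Q$ also avoid $W$. By maximality of the round, no shift has its support within these paths and $Q$.

Suppose that $Q$ meets only one path $P$ of $\mathcal A$. Then $P\ne Q$, so $P\notin\mathcal O$ and $P$ has at most one $\mathcal O$-edge. Replacing $P$ by $Q$ would be a shift, a contradiction. Hence $Q$ has exactly one free vertex $u$, and its other two vertices lie on different paths of $\mathcal A$. In particular, $Q$ is light and shares no edge with $\mathcal A$.

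Let $w$ be a neighbor of $u$ on $Q$, and let $P$ be the path of $\mathcal A$ through $w$. The $\mathcal O$-edge $uw$ and an edge of $P$ at $w$ form a path. Replacing $P$ by this path is not a shift, so $P$ must have an $\mathcal O$-edge. Let $Q'$ be the path of $\mathcal O$ containing that edge. It has two vertices on $P$, so it is light. It shares an edge with $\mathcal A$, so it is not in $\mathcal F$.

The map $Q\mapsto Q'$ is injective. The two edges of $Q'$ have a common vertex, so $P$ is the only path of $\mathcal A$ that shares an edge with $Q'$. Then $w$ is the only vertex of $P$ outside $Q'$, and $Q$ is the path of $\mathcal O$ through $w$.

We have found $2|\mathcal F|$ distinct light paths, and (3) follows from (4). □

## 5 Local search for MTS2

It remains to bound the number of light paths. The trivial bound $|\mathcal O|$ gives the ratio $\frac65$. Improvements of logarithmic size lower the bound to about $|\mathcal H|$, which gives $\frac76$.

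### 5.1 Improvements of bounded size

Our worst-case instances are built from two kinds of pieces. A *block* is a path $abc$. A *connector* between block vertices $u$ and $v$ consists of four new vertices $x,y,y',x'$ and the edges
$$xy,\quad yy',\quad y'x',\quad yu,\quad y'v.$$
In each instance, $\mathcal H$ will consist of all blocks and the path $xyy'$ of every connector. A better packing uses the two paths $xyu$ and $x'y'v$ instead.

A path that meets a connector, that is, one of its four new vertices, contains $y$ or $y'$. Hence at most two paths of a packing meet a connector. If two do, we call the connector *doubled*. In that case one of them contains the edge $yu$ and the other contains $y'v$.

**Theorem 5.1** *For every $r\ge1$,*
$$\frac65\le\rho_r\le\frac65+\frac{16}{\log(r+1)}.$$
*The ratio of $\mathrm H_r$ for MTS2 lies between $\frac{13}{12}$ and $\frac{13}{12}+\frac8{\log(r+1)}$.*

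PROOF. Let $\mathcal H$ be $r$-optimal, and put $t=\lfloor\log_4(r+1)\rfloor+1$. A path of $\mathcal O$ that is disjoint from some $\mathcal A_j$ with $j<t$ would be an improving set of size 1. By Lemma 4.1, $\mathcal H$ would then have one of size at most $4^{t-1}\le r+1$. So the second alternative of Lemma 4.2 holds, and
$$6(|\mathcal O|-|\mathcal H|)-\frac{40}t|\mathcal H|\le|\mathcal O|.$$
This gives $|\mathcal O|\le(\frac65+\frac8t)|\mathcal H|$, and $t>\frac12\log(r+1)$. Lemma 3.1 gives the upper bound for MTS2.

For the lower bound, take a cubic graph $K$ of girth greater than $r$ [Erdős & Sachs 1963], with $N$ vertices, say. Replace each vertex by a block and each edge by a connector, using every block vertex once. Add one isolated vertex. Then $n=9N+1$, $|\mathcal H|=\frac52N$ and $\pi^*=3N$.

Let $\mathcal C$ be any packing, and let $D$ be the set of blocks that are not paths of $\mathcal C$. A path that meets no connector is a block, and a doubled connector joins two blocks of $D$. If $D$ spans $e(D)$ edges of $K$, then
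$$|\mathcal C|\le(N-|D|)+\tfrac32N+e(D)=|\mathcal H|+e(D)-|D|.$$
If $|\mathcal C|>|\mathcal H|$, then $D$ spans a cycle of $K$, and so $|D|>r$. Thus $\mathcal H$ is $r$-optimal. By Lemma 3.1, its test set has size $\frac{13}2N$, whereas $\tau^*=6N$. □

### 5.2 Improvements of logarithmic size

Let $\mathcal Y$ be an improving set for $\mathcal H$. Form the bipartite intersection graph of $\mathcal Y$ and the paths of $\mathcal H$ that it meets. The *pathwidth* of $\mathcal Y$ is the pathwidth of this graph. It is at most $w$ if the vertices of the graph can be placed in a sequence of bags of size at most $w+1$, such that each vertex occupies consecutive bags and adjacent vertices share a bag. The same definitions apply to packings in any family of sets.

We search with the following algorithm, which is based on the color coding of [Alon et al. 1995].

**Lemma 5.1** [Cygan 2013, Theorem 3.6] *Let a family of $m$ sets of size at most 3 and a packing in it be given. Among the sets outside the packing, an improving set of size at most $s$ and pathwidth at most $w$ can be found, if one exists, in deterministic time $2^{O(s)}m^{O(w)}$.*

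We also need a form of [Cygan 2013, Lemma 3.8] that allows loops. The proof follows his argument. The *depth* of an edge in a rooted tree is the depth of its deeper end.

**Lemma 5.2** *For every $\gamma\ge1$ there is an integer $\beta$ with the following property. Let $K$ be a cubic multigraph on $N$ vertices, with loops allowed. Let a symmetric relation "close" be given on its edges, such that each edge is close to at most $\gamma$ edges. Then $K$ contains a rooted tree $T$ and two further edges $e_1,e_2$ with all their ends in $T$, such that*

1. *$T$ has depth $O(\log N)$ and at most four edges at each depth;*
2. *close edges of $T$ differ in depth by at most $\beta$.*

PROOF. Choose $\beta$ with $(5/4)^\beta\ge60\gamma$, and grow a tree from any root. Given the levels up to depth $i$, call an edge *banned* if it is close to a tree edge of depth at most $i-\beta$. Every new vertex that is joined to level $i$ by an unbanned edge is attached by one such edge. This ensures property 2.

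Let $v_i$ be the size of level $i$. Suppose that the levels up to depth $m$ span at most one non-tree edge, and let $c_i$ be the number of its ends in level $i$. Thus $\sum c_i\le2$. An edge from a level $i<m$ to a vertex outside the levels up to $m$ must have been banned. Counting edge ends in level $i$ gives $v_1=3-c_0\ge1$ and
$$v_{i+1}\ge2v_i-c_i-\gamma(v_1+\dots+v_{i-\beta})\qquad(1\le i<m).$$

We show by induction that $v_{i+1}\ge\frac54v_i$ for these $i$. We have $c_i\le2-c_0\le\frac23v_1\le\frac23v_i$. The term with $\gamma$ is at most $5\gamma(4/5)^\beta v_i\le\frac1{12}v_i$. Since $2-\frac23-\frac1{12}=\frac54$, the claim follows.

Hence $(5/4)^{m-1}\le N$. For $m=\lfloor\log_{5/4}N\rfloor+2$, the levels up to $m$ therefore span two non-tree edges $e_1,e_2$. Let $T$ consist of the branches from the root to their ends. □

**Theorem 5.2** *For every fixed $\epsilon>0$ there are deterministic polynomial-time algorithms with performance ratio $\frac76+\epsilon$ for PP2 and $\frac{15}{14}+\epsilon$ for MTS2.*

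PROOF. Put $t=\lceil7/\epsilon\rceil$. We prove the following claim.

> If $|\mathcal O|>(\frac76+\frac7t)|\mathcal H|$, then $\mathcal H$ has an improving set of size at most $C_1\log n$ and pathwidth at most $C_2$, where $C_1$ and $C_2$ depend only on $t$.

The theorem follows from the claim. Apply Lemma 5.1 repeatedly to the at most $n^3$ vertex sets of paths of $G$, until no such improving set is found. A path with the same vertex set as a path of $\mathcal H$ can be dropped from an improving set, so nothing is lost by passing to vertex sets. There are at most $n/3$ improvements, each found in polynomial time. The final packing is maximal, and Lemma 3.1 turns it into a test set.

To prove the claim, take $j<t$ as in Lemma 4.2 and write $\mathcal A=\mathcal A_j$. If a path of $\mathcal O$ is disjoint from $\mathcal A$, then Lemma 4.1 gives an improving set of at most $4^t$ paths, and a single bag suffices. Otherwise, (3) shows that more than $(1+\frac1t)|\mathcal A|$ paths are light.

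*A cubic multigraph.* Let $\Gamma$ be the multigraph on vertex set $\mathcal A$ in which each light path is an edge joining the paths that it meets. A light path that meets only one path of $\mathcal A$ is a loop, and it occupies at least two vertices of that path. Hence $\Gamma$ has maximum degree at most 3.

Let $\Gamma'$ be a minimal nonempty subgraph of $\Gamma$ with at least $1+\frac1t$ times as many edges as vertices. By minimality it is connected and has minimum degree at least 2. It has a vertex of degree 3, because it has more edges than vertices. It has no $t$ consecutive vertices of degree 2, because deleting them would remove at most $t+1$ edges and contradict minimality.

So $\Gamma'$ is a subdivision of a cubic multigraph $K$. Each edge $e$ of $K$ stands for a set $\mathcal O_e$ of at most $t$ paths of $\mathcal O$, and these sets are disjoint.

*An improving set.* Let $B_e$ be the set of vertices of $U$ within distance $4t$ of $\mathcal O_e$. Then $|B_e|\le3t\cdot5^{4t}$. Call $e$ and $f$ close if $B_e\cap B_f\ne\emptyset$. In that case $\mathcal O_f$ has a vertex within distance $8t$ of $\mathcal O_e$, so each edge is close to at most $\gamma=3t\cdot5^{8t}$ edges.

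Take $\beta$, $T$, $e_1$ and $e_2$ from Lemma 5.2. The subgraph $T+e_1+e_2$ has more edges than vertices, and so does its subdivision in $\Gamma'$. The union $\mathcal X$ of the sets $\mathcal O_e$ over its edges is therefore an improving set for $\mathcal A$, of size $O(t\log n)$. By Lemma 4.1, $\mathcal H$ has an improving set $\mathcal Y$ in $U$ of size $O(4^tt\log n)$, whose vertices are within distance $4(t-1)$ of $\mathcal X$.

*Its pathwidth.* For every $P\in\mathcal Y$ there is an edge $e$ of $T+e_1+e_2$ such that $P$ has a vertex within distance $4(t-1)$ of $\mathcal O_e$. Then $P$, and all paths of $\mathcal H$ that meet $P$, are contained in $B_e$.

Consider the paths of $\mathcal Y$ and the paths of $\mathcal H$ that meet $\mathcal Y$. For $i=0,1,\dots$, let bag $i$ hold those that are contained in $B_{e_1}$, in $B_{e_2}$, or in $B_e$ for an edge $e$ of $T$ with depth in $[i,i+\beta]$. By the previous paragraph, each of these paths is in a bag, and any two that meet share a bag.

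A path contained in $B_{e_1}$ or $B_{e_2}$ is in all bags. For any other path, the edges $e$ of $T$ for which $B_e$ contains it are pairwise close. Their depths differ by at most $\beta$, so the path occupies consecutive bags.

Each bag draws on at most $4\beta+6$ sets $B_e$. Each $B_e$ contains at most $\frac23|B_e|$ of the paths, since $\mathcal Y$ and $\mathcal H$ are packings. The size of the bags is thus bounded in terms of $t$. □

### 5.3 Larger improvements

We now show that much larger improvements do not help. Lower bounds of this kind for general set packing appear in [Sviridenko & Ward 2013] and [Fürer & Yu 2014].

**Theorem 5.3** *For every $\epsilon>0$ there are a $\delta>0$ and arbitrarily large graphs with a $\lfloor\delta n\rfloor$-optimal packing $\mathcal H$ such that $\pi^*\ge(\frac76-\epsilon)|\mathcal H|$. The test set obtained from $\mathcal H$ has size at least $(\frac{15}{14}-\epsilon)\tau^*$.*

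PROOF. A *chain* consists of blocks $a_ib_ic_i$ at *levels* $i=1,\dots,t$, with a connector between $c_i$ and $b_{i+1}$ for each $i<t$. Take three groups of $N$ chains. For each level $i$, choose uniformly random bijections from the first group to the second and to the third, all choices being independent. Join the vertex $a_i$ of each chain in the first group to the vertices $a_i$ of its two images. These *cross edges* form $tN$ disjoint *cross paths*.

We have $n=3N(7t-4)$ and $|\mathcal H|=3N(2t-1)$. The cross paths, together with two paths for each connector, form a packing of size $N(7t-6)$. By Lemma 3.1, the test set obtained from $\mathcal H$ has size $3N(5t-3)-1$, while $\tau^*\le N(14t-6)-1$. Both ratios are as claimed once $t$ is large. Fix such a $t$, and put $\eta=1/(3t+3)$.

*Small sets of chains are sparse.* Let $S$ be a set of $s\le N/2$ chains. At most $2ts$ values of the bijections are taken at chains of $S$. If these values are revealed one at a time, each falls in $S$ with conditional probability at most $2s/N$. The probability that some set of $s$ chains spans at least $(1+\eta)s$ cross edges is therefore at most
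$$\Bigl(\frac{3eN}s\Bigr)^s\,2^{2ts}\,\Bigl(\frac{2s}N\Bigr)^{(1+\eta)s}\le\Bigl(12e\cdot4^t\Bigl(\frac sN\Bigr)^{\eta}\Bigr)^s.$$
For a sufficiently small $\delta'=\delta'(t)>0$, this is at most $3^{-s}$ whenever $s\le\delta'N$. So we can fix the bijections such that every set of $s$ chains, with $1\le s\le\delta'N$, spans fewer than $(1+\eta)s$ cross edges.

*An improvement yields a dense set.* Let $\mathcal C$ be a packing with $|\mathcal C|>|\mathcal H|$, and let $D$ be the set of blocks that are not paths of $\mathcal C$. A path that meets no connector is a block, a cross path, or a *hook* $a'a_ib_i$, where $a'a_i$ is a cross edge. A block $a_ib_ic_i$ receives a *parent* in two cases.

- (i) The connector at $b_i$ is doubled. The parent is the preceding block of the chain.
- (ii) $\mathcal C$ contains a hook $a'a_ib_i$. The parent is the block of $a'$.

In both cases the block and its parent are in $D$. Both cases occupy $b_i$, so a block has at most one parent. Call the blocks of $D$ without a parent *roots*. If there are $R$ roots, then the doubled connectors and the hooks together number $|D|-R$. If $\mathcal C$ contains $f$ cross paths, it follows that
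$$|\mathcal C|\le|\mathcal H|-|D|+(|D|-R)+f.$$
Hence $f>R$.

A step of type (i) from a block to its parent lowers the level, and a step of type (ii) preserves it. Two steps of type (ii) cannot be consecutive, because the first hook occupies $a'$. So from any block of $D$ we reach a root after visiting at most $t+1$ chains.

Follow the parents from each of the $3f$ blocks met by the cross paths of $\mathcal C$. Let $S$ be the set of chains visited, and let $s=|S|$. Then $1\le s\le3f(t+1)$ and $s\le|D|$. The hooks traversed connect every chain of $S$ to a chain containing a root, so they supply at least $s-R$ cross edges within $S$. The cross paths of $\mathcal C$ supply $2f$ more. Thus $S$ spans more than $s+f\ge(1+\eta)s$ cross edges.

It follows that $|D|\ge s>\delta'N$, and we may take $\delta=\delta'/(21t)$. □

The table compares the guarantees.

| Method | PP2 | MTS2 |
|---|---|---|
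| $\mathrm H_4$ [De Bontridder et al. 2002] | $3/2$ | $7/6$ |
| 3-set packing [Cygan 2013], [Fürer & Yu 2014] | $4/3+\epsilon$ | $9/8+\epsilon$ |
| $\mathrm H_r$ for a large constant $r$ (Theorem 5.1) | $6/5+\epsilon$ | $13/12+\epsilon$ |
| Improvements of logarithmic size (Theorem 5.2) | $7/6+\epsilon$ | $15/14+\epsilon$ |

## 6 Postlude

For general 3-set packing, improvements of bounded and of logarithmic size lead to $\frac32$ and $\frac43$. For paths the values are $\frac65$ and $\frac76$. The difference arises in one step of Lemma 4.2: a single edge from a free vertex to a packed path is enough to form a new path. No such step is available for triangles or for arbitrary triples.

Our algorithms for MTS2 are polynomial for fixed $\epsilon$, but their exponents are very large. Theorem 5.1 gives the limit of $\rho_r$, but not its individual values, and we do not know the true rate of convergence. Theorem 5.3 restricts only methods whose guarantee rests on the absence of small improving sets. Whether another polynomial-time method attains a ratio below $\frac{15}{14}$ remains open. For MTS$k$, the remaining gap is the term of order $\ln\ln k$.
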